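# When Neighbours Cannot Help: Optimal Coherence of Decoupled Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely $N$ scalar integrators can agree when each agent measures its own state and those of its neighbours but exchanges no messages. The disturbances are independent white Gaussian noises, of intensity $B^2$ in the actuators, $R_0$ in the self-measurements and $R$ in the neighbour measurements. A lone agent with a Kalman filter has error variance $B\sqrt{R_0}$. It is shown that, if $R\ge 32R_0$, this is exactly the optimal steady-state disagreement per agent as $N\to\infty$, over all networks and all well-posed causal protocols, including nonlinear ones. If $R<R_0/4$, suitable networks do strictly better. For all noise levels the limiting optimum is within absolute constant factors of $B\sqrt{\min(R_0,R)}$, although it would be zero if measurements could be shared. For linear time-invariant protocols with $R=R_0$, the optimum over all networks is found for every $N$.

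## I. Introduction

The coherence of a consensus network, its steady-state mean-square deviation from the average, is well understood for prescribed linear dynamics [2]–[4]. Much less is known about the best coherence that a given set of sensors permits. Existing limitations fix the form of the controller. For example, [5] treats first-order dynamic controllers on lattices with exact measurements, and [6] treats distributed integral control with measurement noise. Such results need not extend to general protocols, because agents can signal through their motion and nonlinear signalling can beat every linear design [7]. Information-theoretic bounds are known for two-controller problems of this kind, typically up to a constant factor [8].

In this paper we consider the decoupled design of Zamani, Shames and Ugrinovskii [1]. Each agent there models a neighbour's state as its own state plus an error. Its filter therefore counts every neighbour as a further sensor of itself, and its Riccati gain tends to zero as the number of neighbours grows. The information to justify this is present in the network, since on a complete graph every agent is being measured by all the others. We ask whether any protocol can bring that information back to the agent when the only way to transmit is to move. We have not found this question in the literature.

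For integrators with white Gaussian disturbances the answer has two regimes. If the neighbour measurements are at least 32 times noisier than the self-measurements, no well-posed protocol improves on the lone Kalman filter to leading order in $N$. If they are more than four times less noisy, a strict improvement is possible. In every regime the disagreement per agent stays bounded away from zero as the network grows. Our lower bounds on the total disagreement are of order $N$, whereas the classical bound obtained by pooling all measurements is of order $\sqrt N$.

Section II formulates the problem and Section III defines decoupled protocols. Section IV gives two filtering estimates. The information bound behind the nonlinear results is derived in Section V, and the theorems are stated and proved in Section VI. Section VII evaluates an example and Section VIII concludes.

## II. Coherence Formulation

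Consider $N\ge2$ agents on a directed graph, where agent $i$ measures the agents in $\mathcal N_i$. Let $w_i$ and $v_{ij}$ be independent standard Brownian motions, and let $B,R_0,R>0$. The model of [1], with white disturbances and in integrated form, is

$$
\begin{aligned}
x_i(t)&=x_{i0}+U_i(t)+Bw_i(t),\\
dy_{ii}&=x_i\,dt+\sqrt{R_0}\,dv_{ii},\\
dy_{ij}&=x_j\,dt+\sqrt R\,dv_{ij},\qquad j\in\mathcal N_i .
\end{aligned}\tag{1}
$$

Here $U_i$ is the integrated input and the measurements start at zero. The initial states are deterministic and may be known to all agents.

Fix a horizon $T$. For a process $f$ and a family of processes $g=(g_i)$, write

$$
\langle f\rangle=\frac1T\int_0^T\mathbb Ef(t)\,dt,\qquad \|g\|^2=\frac1N\sum_i\langle g_i^2\rangle .
$$

A scalar process inside $\|\cdot\|$ is repeated for every $i$. With $\bar x=\frac1N\sum_i x_i$, define

$$
D_T=\|x-\bar x\|^2,\qquad \mathcal D_{ave}=N\liminf_{T\to\infty}D_T .
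$$

This agrees with the coherence used in [1] whenever a steady state exists. Control effort is not penalised. Throughout,

$$
q=B\sqrt{R_0},\qquad \kappa=B/\sqrt{R_0}.
$$

Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats.

## III. Decoupled Protocols

A *decoupled protocol* makes each $U_i$ a causal measurable function of $y_{ii}$ and $\{y_{ij}\}_{j\in\mathcal N_i}$. The functions may be nonlinear and time-varying, have unlimited memory, differ between agents and depend on the whole graph.

An agent knows its own input, so it can form

$$
y_i^0(t)=y_{ii}(t)-\int_0^t(x_{i0}+U_i)\,d\tau=B\int_0^tw_i\,d\tau+\sqrt{R_0}\,v_{ii}(t).
$$

All protocols below are well posed in the following sense.

**Assumption 1.** The closed-loop trajectory is a causal function of the disturbances, and $\langle|x|^2\rangle<\infty$ for every $T$. Replacing $y_{ii}$ by $y_i^0$ does not change the filtration generated by the measurements of agent $i$.

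The last condition holds whenever the agent's own feedback loop is uniquely and causally solvable, as it is for linear, Lipschitz and sampled-data protocols.

**Remark 1.** The algorithm of [1] is a decoupled protocol. With its tuning parameter $S$, the equilibrium of its Riccati equation is

$$
Q_i^*=B\Big(\frac1{R_0}+\frac{|\mathcal N_i|}{S}\Big)^{-1/2}.\tag{2}
$$

Suppose that, on the complete graph, agent $i$ were sent all the measurements $y_{ji}$ of its state. It could then hold that state with variance (2) for $S=R$, which gives $\mathcal D_{ave}=O(\sqrt N)$.

## IV. Filtering Estimates

We use the idea of [1] that an agent can treat a signal close to its own state as a measurement of that state. Let $\theta$ be a square-integrable process adapted to the disturbances. Suppose agent $i$ observes $d\eta=\theta\,dt+\sqrt\rho\,dV$, where $V$ is a Brownian motion of the same filtration, independent of $w_i$. Consider the observer

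$$
\hat x_i(t)=x_{i0}+U_i(t)+\frac B{\sqrt\rho}\int_0^t(d\eta-\hat x_i\,d\tau).\tag{3}
$$

**Lemma 1.** *The observer (3) satisfies*

$$
\langle(\hat x_i-x_i)^2\rangle+\langle(\hat x_i-\theta)^2\rangle\le\langle(x_i-\theta)^2\rangle+2B\sqrt\rho .
$$

*Proof.* The error $\varepsilon=\hat x_i-x_i$ starts at zero and obeys $d\varepsilon=B\rho^{-1/2}(\theta-\hat x_i)dt+B\,dV-B\,dw_i$. Itô's formula and $\mathbb E\varepsilon(T)^2\ge0$ give $\langle\varepsilon(\theta-\hat x_i)\rangle\ge-B\sqrt\rho$. Now square the identity $\theta-x_i=(\theta-\hat x_i)+\varepsilon$. ∎

The choice $\eta=y_{ii}$, $\rho=R_0$ in (3) is the steady-state Kalman filter of a lone agent. Denote its output by $\tilde x_i$ and its error by $e_i=x_i-\tilde x_i$. Then

$$
de_i=-\kappa e_i\,dt+B\,dw_i-B\,dv_{ii},\qquad e_i(0)=0 .
$$

The $e_i$ are thus independent Gaussian processes that do not depend on the protocol, and $\mathbb Ee_i(t)^2$ increases to $q$. For deterministic $\varphi$, Young's convolution inequality gives

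$$
\Lambda(\varphi):=\operatorname{Var}\int_0^T\varphi e_i\,dt\le\frac{2B^2}{\kappa^2}\int_0^T\varphi^2dt=2R_0\int_0^T\varphi^2dt.\tag{4}
$$

The second estimate is the information an agent needs in order to locate itself. It is a form of the sequential rate-distortion bound, cf. [9].

**Lemma 2.** *Let $\mathcal G_t$ be a subfiltration of the filtration of the disturbances, and let $\sigma(t)=\mathbb E\operatorname{Var}(Bw_i(t)\mid\mathcal G_t)$. For every $c>0$,*

$$
\frac2T\,I(w_i;\mathcal G_T)\ge\frac{B^2}{c^2}\big(2c-\langle\sigma\rangle\big)-o(1),
$$

*where the last term depends only on $B,c,T$ and vanishes as $T\to\infty$.*

*Proof.* We may assume the information is finite. Put $n=\lceil T^2\rceil$ and $h=T/n$. For $\tau\in(0,h]$, let $t_0=0$ and $t_k=\tau+(k-1)h$ for $1\le k\le n$. Write the conditional differential entropy of $Bw_i(t_k)$ given $\mathcal G_{t_k}$ as $\frac12\log(2\pi e\nu_k)$, and set $\nu_0=0$. Then $\nu_k\le\sigma(t_k)\le B^2T$.

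The chain rule and the conditional entropy power inequality give

$$
\begin{aligned}
2I(w_i;\mathcal G_T)&\ge2\sum_{k=1}^n I\big(w_i(t_k);\mathcal G_{t_k}\mid\mathcal G_{t_{k-1}}\big)
\ge\sum_{k=1}^n\log\frac{\nu_{k-1}+B^2(t_k-t_{k-1})}{\nu_k}\\
&=\sum_{k=1}^n\log\Big(1+\frac{B^2h}{\nu_k}\Big)+\log\frac{B^2\tau}{\nu_n+B^2h}.
\end{aligned}
$$

Averaging over $\tau$ yields

$$
2I(w_i;\mathcal G_T)\ge\int_0^T\frac1h\log\Big(1+\frac{B^2h}{\sigma}\Big)dt-\log(n+1)-1 .
$$

The integrand is at least $B^2/(\sigma+B^2h)\ge B^2c^{-2}(2c-\sigma-B^2h)$, and $h\le1/T$. ∎

## V. Derivation of the Information Bound

We next bound what all the agents together can learn about themselves by watching the network. This is a broadcast problem with feedback, whose connection with linear control is developed in [10], [11]. Two further features matter here. Each agent has side information about the errors of the others, so one signal might serve many agents at once. Also, a motion common to all agents costs nothing, so the signal has no power constraint.

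Consider a finite-dimensional space with one block of coordinates per agent. We call a pair $(C,P)$ of positive semidefinite matrices a *splitting* of a covariance matrix $\Gamma$ if

- $P$ is block diagonal,
- $C+P$ and $\Gamma$ have the same diagonal blocks, and
- $\Gamma\preceq C+2P$.

A function is *regular* if it is smooth, lies between two positive constants and has bounded derivatives.

**Lemma 3.** *Let $Z=(Z_i)$ be an Itô process on $[t_0,T]$ with $Z(t_0)=0$, square-integrable drift $b$, and deterministic piecewise constant covariance rate $\Gamma(t)$. Let $(C(t),P(t))$ be a piecewise constant splitting of $\Gamma(t)$. Suppose an integrable process $\gamma$ satisfies*

$$
b^\top p-\tfrac12p^\top(C+2P)p\le\gamma\quad\text{for all }p .
$$

*Let $\xi$ and $\zeta$ be independent centred Gaussian vectors with covariances $\int_{t_0}^TC\,dt$ and $\int_{t_0}^TP\,dt$. Then, for regular $f_i$,*

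$$
\frac12\sum_i\mathbb E\log f_i(Z_i(T))\le\mathbb E\int_{t_0}^T\gamma\,dt+\log\mathbb E\prod_i\mathbb E[f_i(\xi_i+\zeta_i)\mid\xi]^{1/2}.\tag{5}
$$

*Proof.* Let $\xi^t$ and $\zeta^t$ be centred Gaussian vectors with covariances $\int_t^TC$ and $\int_t^TP$. Define

$$
\ell(t,z)=\frac12\sum_i\log\mathbb Ef_i(z_i+\zeta_i^t),\qquad\Phi=e^\ell,\qquad F(t,z)=\mathbb E\Phi(t,z+\xi^t).
$$

The heat equation gives $\partial_t\ell=-\frac12\operatorname{tr}(P\nabla^2\ell)-\nabla\ell^\top P\nabla\ell$. The Hessian of $\ell$ is block diagonal, so $\operatorname{tr}((\Gamma-C-P)\nabla^2\ell)=0$. With $M=C+2P-\Gamma\succeq0$ it follows that

$$
\partial_t\Phi+\tfrac12\operatorname{tr}\big((\Gamma-C)\nabla^2\Phi\big)=-\frac{\nabla\Phi^\top M\nabla\Phi}{2\Phi}.
$$

Evaluate this at $z+\xi^t$, take expectations and apply the Cauchy–Schwarz inequality:

$$
\partial_tF+\tfrac12\operatorname{tr}(\Gamma\nabla^2F)\le-\frac{\nabla F^\top M\nabla F}{2F}.
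$$

Hence $\psi=\log F$ satisfies

$$
\partial_t\psi+\tfrac12\operatorname{tr}(\Gamma\nabla^2\psi)\le-\tfrac12\nabla\psi^\top(C+2P)\nabla\psi .
$$

The drift of $\psi(t,Z(t))$ is therefore at most $\gamma$. Since $\nabla\psi$ is bounded, taking expectations gives (5). ∎

**Remark 2.** For $C=0$ and no drift, the inequality for $F$ is a case of the Gaussian Hölder inequality of Chen, Dafnis and Paouris [12]. Interpolation between nested Gaussian averages is familiar from Guerra [13], and the treatment of the drift follows the stochastic control approach to functional inequalities, cf. [14]. Splitting a receiver's noise to prove a converse appears in Liu and Özgür [15], following Liu, van Handel and Verdú.

Now let $V_1,\dots,V_N$ be independent standard vector Brownian motions of a filtration $\mathcal F_t$. Let $X$ be progressively measurable with $\langle|X|^2\rangle<\infty$, and set

$$
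Y_i(t)=\int_0^tX\,d\tau+V_i(t).\tag{6}
$$

Let $(w_i,y_i^0,a_i)_{i\le N}$ be jointly Gaussian centred continuous paths on $[0,T]$, all $\mathcal F_0$-measurable. The side information of agent $i$ is $\Theta_i=(y_i^0,a_i)$, where $y_i^0$ may be absent.

**Lemma 4.** *Suppose that*

*(a) $a_i$ is independent of $(w_i,y_i^0)$, and $I(w_i;y_i^0)<\infty$, for each $i$;*

*(b) for every finite set of times, the covariance of the samples of $(w_i,y_i^0,a_i)_{i\le N}$ has a splitting in which $C$ vanishes outside the $a$-coordinates.*

*If $\hat X_i(t)$ is any estimate of $X(t)$ based on $\Theta_i$ and on $Y_i$ up to time $t$, then*

$$
\frac2{NT}\sum_iI(w_i;Y_i\mid\Theta_i)\le\frac4{N^2}\sum_i\langle|X-\hat X_i|^2\rangle.\tag{7}
$$

The proof uses two standard results. The first is Nelson's hypercontractive inequality [16]: for independent, identically distributed centred Gaussian vectors $G,G'$ and $r\ge1$,

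$$
\big\|\mathbb E[\phi(G+G')\mid G]\big\|_{L^{2r-1}}\le\|\phi(G+G')\|_{L^r}.\tag{8}
$$

The second is the innovations form of Girsanov's formula [17, Ch. 7]. With $\mathbb W$ the Wiener measure and $X_i^\circ(t)=\mathbb E[X(t)\mid\Theta_i,\ Y_i(\tau),\tau\le t]$,

$$
\mathrm{KL}_i:=\mathrm{KL}(\mathbb P_{\Theta_i,Y_i}\,\|\,\mathbb P_{\Theta_i}\otimes\mathbb W)=\tfrac T2\langle|X_i^\circ|^2\rangle.\tag{9}
$$

*Proof of Lemma 4.* Fix a finite partition of $[0,T]$. Until the last step, $w_i,\Theta_i,Y_i$ stand for the vectors of increments over this partition, and $\mathbb W$ and $\mathrm{KL}_i$ for their sampled versions.

*Step 1: applying Lemma 3.* We build a process on $[-1,T]$ with $Z_i(T)=(w_i,\Theta_i,Y_i)$.

On $[-1,0]$ only the $(w,\Theta)$-coordinates move. They follow a Brownian motion that ends at $(w_i,\Theta_i)_{i\le N}$, obtained by adding an independent Brownian bridge to the linear interpolation from zero. Here we use the natural filtration, the splitting in (b), and $\gamma=0$. From time $0$ we use $\mathcal F_t$ enlarged by the bridge.

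On the $k$th interval of the partition only the $k$th increments of the $Y_i$ move. On these coordinates $\Gamma=I$ and $b=(X,\dots,X)$. Take $C=\frac12\mathbf 1\mathbf 1^\top\otimes I$ and $P=\frac12I$, which is a splitting. Since $\sum_i|p_i|^2\ge|\sum_ip_i|^2/N$,

$$
X^\top\sum_ip_i-\frac14\Big|\sum_ip_i\Big|^2-\frac12\sum_i|p_i|^2\le\frac N{N+2}|X|^2=:\gamma .
$$

*Step 2: test functions.* Put $r=(N+2)/4$ and $f_i=\lambda_ig_i^{1/r}$. Here $\lambda_i(w,\vartheta,y)$ and $g_i(\vartheta,y)$ are regular and satisfy, identically in the remaining arguments,

$$
\int\lambda_i(w,\vartheta,y)\,\mathbb P(w_i\in dw\mid\Theta_i=\vartheta)=1,\qquad\int g_i(\vartheta,y)\,\mathbb W(dy)=1.\tag{10}
$$

We show that the logarithm on the right of (5) is at most zero. Write $\xi_i+\zeta_i=(w_i',\Theta_i',Y_i')$. The pair $(w_i',\Theta_i')$ has the law of $(w_i,\Theta_i)$. By (a) and (b), its $(w,y^0)$-part is independent of its $a$-part, $Y_i'$ and $\xi$ jointly. The first condition in (10) therefore gives

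$$
\mathbb E[f_i\mid\xi]=\mathbb E[g_i^{1/r}\mid\xi].
$$

By the inequalities of Hölder and Jensen,

$$
\mathbb E\prod_i\mathbb E[g_i^{1/r}\mid\xi]^{1/2}\le\prod_i\Big(\mathbb E\big[\mathbb E[g_i^{1/r}\mid\xi,\Theta_i']^{N/2}\big]\Big)^{1/N}.
$$

The $Y$-coordinates of $\xi$ and $\zeta$ are independent of the other coordinates. The vector $Y_i'$ has law $\mathbb W$, and half of its covariance comes from $\xi$. Since $N/2=2r-1$, we may apply (8) for each fixed $\Theta_i'$. By the second condition in (10), every factor is at most one. Thus

$$
\sum_i\mathbb E\log\lambda_i(w_i,\Theta_i,Y_i)+\frac4{N+2}\sum_i\mathbb E\log g_i(\Theta_i,Y_i)\le\frac{2NT}{N+2}\langle|X|^2\rangle.\tag{11}
$$

*Step 3: optimising.* The Donsker–Varadhan formula expresses $\mathrm{KL}(\mu\|\nu)$ as the supremum of $\int\phi\,d\mu-\log\int e^\phi d\nu$ over smooth compactly supported $\phi$. Normalise $e^\phi$ as in either condition of (10). The result is regular, because the conditional law in (10) is Gaussian with mean linear in $\vartheta$ and constant covariance. By Jensen's inequality, its expected logarithm is at least the corresponding Donsker–Varadhan functional. Taking suprema in (11) gives

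$$
\sum_iI(w_i;Y_i\mid\Theta_i)+\frac4{N+2}\sum_i\mathrm{KL}_i\le\frac{2NT}{N+2}\langle|X|^2\rangle .
$$

Now refine the partition dyadically. The quantities $I(w_i;Y_i,\Theta_i)$, $I(w_i;\Theta_i)$ and $\mathrm{KL}_i$ increase to their values for full paths, and the second limit is finite by (a). The inequality therefore holds for full paths. By (9),

$$
\sum_iI(w_i;Y_i\mid\Theta_i)\le\frac{2T}{N+2}\sum_i\langle|X-X_i^\circ|^2\rangle .
$$

The conditional mean minimises the mean-square error, so (7) follows. ∎

## VI. Coherence Results

The main result concerns agents that sense themselves better than they sense others.

**Theorem 1.** *Suppose $R\ge32R_0$. On every network, every decoupled protocol satisfying Assumption 1 has*

$$
\mathcal D_{ave}\ge\big(N-1-11\sqrt N\big)B\sqrt{R_0}.
$$

The proof writes $x=\tilde x+e$ and treats $e$ as side information, so that only $\tilde x$ counts as a signal. A protocol that beats the lone filter can afford a signal energy only proportional to its gain in estimation accuracy. That energy turns out to be too small to produce the gain.

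*Proof. Step 1: separating the two parts of a measurement.* Put $R_1=28R_0$ and $R_2=R-R_1\ge4R_0$. For $i\neq j$, realise the noise as

$$
\sqrt R\,v_{ij}=\sqrt{R_1}\,V_{ij}+\sqrt{R_2}\,v'_{ij},
$$

with independent standard Brownian motions on the right. Introduce these also for pairs that are not edges, and add independent $V_{ii}$. Define $Y_i$ by (6) with $X=\tilde x/\sqrt{R_1}$, and set

$$
a_{ij}(t)=\int_0^te_j\,d\tau+\sqrt{R_2}\,v'_{ij}(t),\qquad a_i=(a_{ij})_{j\ne i}.
$$

Then $y_{ij}=\sqrt{R_1}\,Y_{ij}+a_{ij}$ on every edge.

Let $\mathcal G_{i,t}$ be generated by $y_i^0,a_i,Y_i$ up to time $t$. By Assumption 1, $U_i$ and $\tilde x_i$ are adapted to it. Let $\mathcal F_t$ be generated by the $V_{ij}$ up to time $t$ and by all other disturbances on the whole of $[0,T]$.

*Step 2: the hypotheses of Lemma 4.* The path $a_i$ is independent of $(w_i,y_i^0)$. By Duncan's theorem [18], $I(w_i;y_i^0)$ is $1/(2R_0)$ times the integrated causal minimum mean-square error of $Bw_i$ from $y_i^0$. That error is at most $\mathbb Ee_i^2\le q$, so

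$$
\frac2TI(w_i;\Theta_i)\le\frac q{R_0}.\tag{12}
$$

This proves (a).

For (b), write a linear functional of the samples as $\sum_jL_j+\sum_{i\ne j}\int\varphi_{ij}\,da_{ij}$. Here $L_j$ is linear in $(w_j,y_j^0)$ and the $\varphi_{ij}$ are step functions. Agent $i$ owns the terms $L_i$ and $\varphi_{ij}$. With $\varphi_j=\sum_{i\ne j}\varphi_{ij}$, the variance of the functional is the quadratic form

$$
\Gamma=\sum_j\operatorname{Var}\Big(L_j+\int\varphi_je_j\,dt\Big)+R_2\sum_{i\ne j}\int\varphi_{ij}^2\,dt .
$$

Define the forms

$$
C=2\sum_j\Lambda(\varphi_j),\qquad P=\sum_j\operatorname{Var}L_j+\sum_{i\ne j}\Big(R_2\int\varphi_{ij}^2\,dt-\Lambda(\varphi_{ij})\Big).
$$

By (4), $\Lambda(\varphi)\le\frac12R_2\int\varphi^2dt$. Hence $P$ is positive semidefinite, and $\operatorname{Var}(A+A')\le2\operatorname{Var}A+2\operatorname{Var}A'$ gives $\Gamma\preceq C+2P$. The form $P$ is block diagonal, and $C$ involves only the $a$-coordinates.

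If only the terms of agent $i$ are present, then $\varphi_i=0$, and both $\Gamma$ and $C+P$ equal

$$
\operatorname{Var}L_i+\sum_{j\ne i}\Big(\Lambda(\varphi_{ij})+R_2\int\varphi_{ij}^2\,dt\Big).
$$

This proves (b).

*Step 3: the available signal energy.* Let $\theta=\frac1N\sum_j\tilde x_j=\bar x-\frac1N\sum_je_j$. Then $\|x-\theta\|^2\le D_T+q/N$. Let $\hat x_i$ be the observer (3) with $\eta=\frac{\sqrt{R_1}}N\sum_jY_{ij}$ and $\rho=R_1/N$. Since $2\sqrt{28}<11$, Lemma 1 gives

$$
\|\hat x-x\|^2+\|\hat x-\theta\|^2\le D_T+\epsilon_N,\qquad\epsilon_N=q\Big(\frac1N+\frac{11}{\sqrt N}\Big).\tag{13}
$$

Suppose the theorem fails. Then there is $\delta>0$ such that $D_T+\epsilon_N\le q-\delta$ along a sequence $T\to\infty$. For these $T$ define

$$
m_i(t)=\mathbb E[e_i(t)\mid\mathcal G_{i,t}],\qquad\Sigma=\|e-m\|^2,\qquad J=q-\Sigma,
$$

$$
\alpha=\|\hat x-\tilde x-m\|,\qquad\beta=\|\hat x-\theta\|.
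$$

Orthogonality gives $\|m\|^2\le J$ and $\|\hat x-x\|^2=\Sigma+\alpha^2$. Hence (13) implies

$$
\alpha^2+\beta^2\le J-\delta.\tag{14}
$$

By the triangle inequality, $\|\tilde x-\theta\|\le\|m\|+\alpha+\beta\le(1+\sqrt2)\sqrt J$. Therefore

$$
\frac1{N^2}\sum_i\langle|\tilde x-\hat x_i\mathbf 1|^2\rangle=\|\tilde x-\theta\|^2+\beta^2\le(4+2\sqrt2)J.\tag{15}
$$

*Step 4: comparing the two information bounds.* Apply Lemma 4 with $\hat X_i=\hat x_i\mathbf 1/\sqrt{R_1}$. With (12) and (15), it gives

$$
\frac2{NT}\sum_iI(w_i;\mathcal G_{i,T})\le\frac1{R_0}\Big(q+\frac{4+2\sqrt2}7J\Big).
$$

The process $e_i-Bw_i$ is adapted to $\mathcal G_{i,t}$, so $\Sigma$ is also the average conditional variance of the $Bw_i$. Lemma 2 with $c=q$ gives

$$
\frac2{NT}\sum_iI(w_i;\mathcal G_{i,T})\ge\frac{q+J}{R_0}-o(1).
$$

Since $4+2\sqrt2<7$, these bounds force $J\to0$. This contradicts $J\ge\delta$ in (14). ∎

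With no condition on the sensors, the same lemmas give a bound that loses a factor of two.

**Theorem 2.** *Let $R_*=\min(R_0,R)$. On every network, every decoupled protocol satisfying Assumption 1 has*

$$
\mathcal D_{ave}\ge\Big(\frac N2-\sqrt N\Big)B\sqrt{R_*}.
$$

*Proof.* Define $Y_i$ by (6) with $X=x/\sqrt{R_*}$. Realise each measurement, including $y_{ii}$, as $\sqrt{R_*}\,Y_{ij}+a_{ij}$, where $a_{ij}$ is an independent Brownian motion carrying the excess noise. Take $\Theta_i=a_i$ and choose $\mathcal F_t$ as before. The blocks $(w_i,a_i)$ are independent, so Lemma 4 applies with $C=0$ and $P=\Gamma$. Also $I(w_i;\Theta_i)=0$.

Let $\hat x_i$ be (3) with $\eta=\frac{\sqrt{R_*}}N\sum_jY_{ij}$, so that $\theta=\bar x$ and $\rho=R_*/N$. Use Lemma 4 with $\hat X_i=\hat x_i\mathbf 1/\sqrt{R_*}$, and Lemma 2 for the filtration of $(a_i,Y_i)$ with $c=\frac12B\sqrt{R_*}$. This gives

$$
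\frac4{R_*}\big(B\sqrt{R_*}-\|\hat x-x\|^2\big)-o(1)\le\frac4{R_*}\big(D_T+\|\hat x-\bar x\|^2\big).
$$

By Lemma 1, $B\sqrt{R_*}\le2D_T+2B\sqrt{R_*/N}+o(1)$. ∎

We turn to what can be achieved. Let $L$ be the Laplacian with unit weights, $(Lx)_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$, and let $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$.

**Theorem 3.** *Linear decoupled protocols achieve the following.*

*(i) On a strongly connected network, $\mathcal D_{ave}\le(N-1)q+\epsilon$ for any given $\epsilon>0$. Without disturbances this protocol follows $\dot x=\mu Lx$ for some $\mu>0$.*

*(ii) If the agents can be partitioned into pairs that measure each other, then $\mathcal D_{ave}\le NB\sqrt{18R}$.*

*(iii) If such a partition exists and $R<R_0/4$, then $\mathcal D_{ave}\le Nq'$ for some $q'<q$ independent of $N$.*

*Proof.* Agent $i$ can make $\tilde x_i$ equal any reference $r_i$ that it computes, by choosing

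$$
U_i=r_i-x_{i0}-\kappa\int_0^t(dy_{ii}-r_i\,d\tau).\tag{16}
$$

Then $x_i=r_i+e_i$.

(i) Use (16) with $dr_i=\mu\sum_{j\in\mathcal N_i}(dy_{ij}-r_i\,dt)$ and $r_i(0)=x_{i0}$. Without disturbances, $e=0$ and $\dot x=\mu Lx$. With disturbances, $\Pi r$ is a decaying term plus the response, through the kernel $\mu\Pi e^{\mu Lt}$, to an input of bounded spectral density. The squared $L^2$ norm of this kernel is $O(\mu)$. Hence $\mathcal D_{ave}\to(N-1)q$ as $\mu\to0$.

(ii) Label a pair $1,2$. In transfer function notation, let the input rates be $K(s)\dot y_{12}$ and $-K(s)\dot y_{21}$, where $K(s)=2k(s+k)/(s+2k)$. The complex state $x_1+\mathrm ix_2$ has characteristic polynomial

$$
\chi(s)=s(s+2k)+2\mathrm ik(s+k)=(s+(1+\mathrm i)k)^2 .
$$

The transfer functions from the actuation and measurement disturbances are $(s+2k)/\chi$ and $2k(s+k)/\chi$. Their squared $H_2$ norms are $3/(2k)$ and $3k$. The stationary variance per agent is thus $3B^2/(2k)+3kR$, which equals $B\sqrt{18R}$ at $k=B/\sqrt{2R}$.

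(iii) Use (16) with

$$
dr_1=-3\kappa r_1\,dt+k\,dy_{12},\qquad dr_2=-3\kappa r_2\,dt-k\,dy_{21}.
$$

Put $r=r_1+\mathrm ir_2$ and $e=e_1+\mathrm ie_2$. The drift of $r$ is $-(3\kappa+\mathrm ik)r-\mathrm ike$. The stationary covariance equations give

$$
\tfrac12\mathbb E[re^*]=\frac{-\mathrm ikq}{4\kappa+\mathrm ik},\qquad\tfrac12\mathbb E|r|^2=\frac{4k^2q}{3(16\kappa^2+k^2)}+\frac{k^2R}{6\kappa}.
$$

Since $q=\kappa R_0$, the variance per agent is

$$
q+\frac{k^2}{6\kappa}\Big(R-\frac{4\kappa^2R_0}{16\kappa^2+k^2}\Big).
$$

This is less than $q$ for small $k>0$ when $R<R_0/4$. ∎

The protocols in (ii) and (iii) hold the agents near a fixed point rather than computing the initial average. In both, an agent sees its own displacement reflected in its partner's motion.

**Corollary 1.** *Let $d^*=\liminf_{N\to\infty}\frac1N\inf\mathcal D_{ave}$, where the infimum is over all networks of $N$ agents and all decoupled protocols satisfying Assumption 1. Then*

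$$
\tfrac12B\sqrt{\min(R_0,R)}\le d^*\le B\sqrt{\min(R_0,18R)}.
$$

*Moreover, $d^*=B\sqrt{R_0}$ if $R\ge32R_0$, and $d^*<B\sqrt{R_0}$ if $R<R_0/4$.*

**Remark 3.** For $R\ge32R_0$, Theorems 1 and 3(i) show that the optimal coherence is $Nq\,(1+O(N^{-1/2}))$ uniformly over strongly connected networks. To leading order, a directed cycle is as good as a complete graph, and linear protocols are as good as nonlinear ones.

A sharper result holds for protocols in which the input rate of agent $i$ is $\sum_jK_{ij}(s)\dot y_{ij}$, with proper rational $K_{ij}$ and $j\in\mathcal N_i\cup\{i\}$. This class contains the time-invariant algorithm of [1].

**Theorem 4.** *If $R\ge R_0$, every such linear time-invariant protocol satisfies*

$$
\mathcal D_{ave}\ge(N-1)\sqrt{1-1/N}\;B\sqrt{R_0}.
$$

*If $R=R_0$, equality holds on the complete graph for $dU_i=k\sum_{j\ne i}(dy_{ij}-dy_{ii})$ with $k=B/\sqrt{R_0N(N-1)}$.*

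*Proof.* Assume $\mathcal D_{ave}<\infty$. Put $H=K/s$ and $\Omega=\Pi(I-H)^{-1}$. Let $H_i$ be the $i$th row of $H$ and $\Omega_i$ the $i$th column of $\Omega$. All transfer functions from the disturbances to $\Pi x$ are in $H_2$. Since the disturbances are independent,

$$
\mathcal D_{ave}\ge\frac1{2\pi}\int_{\mathbb R}\sum_i|\Omega_i(\mathrm i\omega)|^2\Big(\frac{B^2}{\omega^2}+R_0|H_i(\mathrm i\omega)|^2\Big)d\omega .
$$

Let $\sigma(s)=\operatorname{tr}\Omega/(N-1)$. From $\Omega H=\Omega-\Pi$ we get $\sum_iH_i\Omega_i=(N-1)(\sigma-1)$. Using also $\Omega=\Pi\Omega$, the Cauchy–Schwarz inequality gives

$$
\sum_i|\Omega_i|^2\ge(N-1)|\sigma|^2,\qquad\sum_i|\Omega_i|^2|H_i|^2\ge\frac{(N-1)^2}N|\sigma-1|^2 .
$$

Let $\phi$ be the impulse response of the stable function $\sigma/s$. Then $\phi(0)=1$, $\phi(\infty)=0$, and $\dot\phi$ is the impulse response of $\sigma-1$. With $R'=R_0(1-1/N)$,

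$$
\frac{\mathcal D_{ave}}{N-1}\ge\int_0^\infty(B^2\phi^2+R'\dot\phi^2)\,dt\ge2B\sqrt{R'}\,\Big|\int_0^\infty\phi\dot\phi\,dt\Big|=B\sqrt{R'} .
$$

Under the stated protocol, each of the $N-1$ disagreement modes has decay rate $kN$ and noise intensity $B^2+k^2R_0N(N-1)=2B^2$. Its variance is $B^2/(kN)=B\sqrt{R'}$. ∎

## VII. Numerical Example

Consider the algorithm of [1] on the complete graph, with its weights $G_{ij}=1$ and the gain $Q^*$ from (2). Put $g=1/S$, $c=(1+Q^*)/S$, $\rho=Q^*/R_0$ and $h=c(N-1)+\rho$. Under the actuation disturbance alone, each disagreement mode obeys

$$
dx=-g\big(x+(N-1)\hat x\big)dt+B\,dw,\qquad d\hat x=\big((\rho-c)x-h\hat x\big)dt .
$$

The characteristic polynomial is $s^2+(g+h)s+g\rho N$. Measurement noise can only add variance, so

$$
\mathcal D_{ave}\ge(N-1)B^2\,\frac{g\rho N+h^2}{2g\rho N(g+h)}=(1+o(1))\frac{BR_0}{2\sqrt S}\,N^{3/2}
$$

as $N\to\infty$ with the tuning fixed. The disagreement per agent thus grows at least like $\sqrt N$ while the Riccati gain falls like $1/\sqrt N$.

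The simulation in [1] uses $N=100$ and $B=R_0=S=1$. With these values and $R=1$, the formulas give the following.

| Design | $\mathcal D_{ave}$ |
|---|---|
| Shared measurements (Remark 1) | $9.9$ |
| Any decoupled protocol (Theorem 2) | at least $40$ |
| Best linear time-invariant protocol (Theorem 4) | $98.5$ |
| Lone filters with slow consensus (Theorem 3) | tends to $99$ as $\mu\to0$ |
| Algorithm of [1] | at least $535$ |

The sample trajectories in [1] were read as favouring that algorithm over classical consensus. In model (1), optimally tuned classical consensus has the smaller steady-state disagreement.

## VIII. Conclusions

We studied the best coherence available to integrator agents that measure one another in white Gaussian noise and exchange no messages. Over all well-posed protocols, the optimal disagreement per agent in large networks is of order $B\sqrt{\min(R_0,R)}$. It equals the error of a lone Kalman filter when $R\ge32R_0$ and is strictly smaller when $R<R_0/4$.

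The constant 32 has not been optimised, and the location of the transition remains open. In particular, for identical sensors we have solved the linear time-invariant problem exactly, but have determined the nonlinear limit only within a factor of two.
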